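\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hs}{\widehat{s}_2}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Decoupling without Convexity in Composite Sparse-plus-Smooth Inverse Problems}
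\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inverse problems whose unknown has a sparse and a smooth component, each with its own penalty. For a least-squares fidelity, a convex sparse penalty and a squared Hilbert norm, Jarret and Fageot proved that the problem decouples: the sparse component solves a single-component problem, and all solutions share one explicit smooth component.

We extend this theorem, for almost all data, to nonconvex fidelities and to arbitrary penalties and forward maps on the sparse component. Our main result is quantitative. For noisy data, with probability at least $1-(\deff+m)/r$, the error bound that convexity would give on the smooth component remains true up to a factor $1+r$. Here $\deff$ is the effective dimension of the smooth model and $m$ is an explicit energy-to-noise ratio. In the least-squares setting, this failure probability is optimal within a factor $6$ for every Gram matrix. The result extends to infinitely many measurements. For independent measurements, we also characterize the finite convex penalties that can replace the Hilbert norm.

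As an example, we treat robust deconvolution with a spike-counting penalty and a nonnegative background.
\end{abstract}

\section{Introduction}

\subsection{Composite inverse problems}

We want to recover a sparse foreground $s_1^\dagger$ and a smooth background $s_2^\dagger$ from a vector $y\approx\Phi_1(s_1^\dagger)+\Phi_2s_2^\dagger$ in $\R^L$. The variational approach estimates the pair by minimizing
\begin{equation}\label{eq:J}
\cJ_y(s_1,s_2):=\cD\big(y-\Phi_1(s_1)-\Phi_2s_2\big)+\cR_1(s_1)+\cR_2(s_2).
\end{equation}
The solution set $\cW(y)$ need not be a singleton, and two solutions could disagree on which part of the data is background.

Jarret and Fageot \cite[Theorem~1]{JF} exclude this under three assumptions: $\cD=\frac12\|\cdot\|_2^2$; $\cR_1$ is convex and $\Phi_1$ is linear; and $\cR_2=\frac\lambda2\|\cdot\|_\cH^2$ on a Hilbert space. With $M=I+\Phi_2\Phi_2^*/\lambda$, they obtain
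\begin{equation}\label{eq:JF}
\begin{aligned}
\cW(y)&=\cV(y)\times\big\{\tfrac1\lambda\Phi_2^*M^{-1}(y-w)\big\},\\
\cV(y)&=\argmin_{s_1}\ \tfrac12\|M^{-1/2}(y-\Phi_1(s_1))\|_2^2+\cR_1(s_1),
\end{aligned}
\end{equation}
where $w$ is the common value of $\Phi_1$ on $\cV(y)$.\footnote{The factor $\frac12$ is the one found in the proof in \cite[Appendix~A]{JF}.} They regard the quadratic fidelity as essential to their analysis. We ask how much of this structure survives without the three assumptions.

\subsection{From convex to arbitrary sparse models}

Eliminating a quadratically penalized component from a least-squares problem is a known device in finite dimension \cite{GN,lava,JCF}. Representer theorems for continuous-domain composite models are given in \cite{DAU}. For norm penalties and strictly convex losses, \cite[Theorem~2]{UA} also gives conditions under which the components in strictly convex spaces are unique.

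Nonconvex models are common too. They include $\ell_q$ penalties with $0\le q<1$, bounds on the number of sources, and robust losses. Kereta, Maly and Naumova \cite[Lemma~2.4]{KMN} extend the elimination to $\ell_q$ penalties with $0<q<1$. There the second component is a function of the chosen sparse solution, and the product structure can indeed be lost. For instance, on $\R^2$ the functional
\[
\tfrac12(2-s_1-s_2)^2+\mathbf 1_{s_1\ne0}+\tfrac12s_2^2
\]
has exactly two minimizers, $(0,1)$ and $(2,0)$.

Such ties are known to be exceptional for metric projections \cite{Zajicek} and for several finite-dimensional nonconvex estimators \cite{Nikolova,Cox}. These results are qualitative. A solver, however, only returns an approximate minimizer, so a near-tie is as harmful as an exact one. Near-ties are controlled in discrete optimization by isolation lemmas \cite{BV}. Related geometric estimates, with constants depending on the ambient dimension, exist for convex bodies \cite{SW} and Lipschitz convex functions \cite{CDM}. We know of no such estimate for the composite problem \eqref{eq:J}.

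\subsection{Contributions and outline}

Section~\ref{sec:single} collects facts on single-component problems. Section~\ref{sec:main} contains the results.
\begin{itemize}
\item Theorem~\ref{thm:main} proves decoupling for every $y$ in convex models and for almost every $y$ with an arbitrary sparse model. It also bounds the probability of near-ties in terms of the effective dimension of the smooth model. It contains \eqref{eq:JF} (Corollary~\ref{cor:ls}) and extends to infinitely many measurements (Corollary~\ref{cor:inf}).
\item Theorem~\ref{thm:sharp} shows that, for least squares and a Hilbert penalty, this bound is optimal for every Gram matrix, noise level and energy.
\item Theorem~\ref{thm:iff} gives a necessary and sufficient condition on a finite convex penalty $\cR_2$ for decoupling.
\end{itemize}
The convex case is elementary and close to \cite{UA}. The main new statements are the bound \eqref{eq:tail} and its optimality. The proof of \eqref{eq:tail} adapts the sliding paraboloids of the Alexandrov--Bakelman--Pucci method (see \cite{Savin}), together with inf-convolution \cite{LL} and a Jacobian estimate of the kind used for displacement interpolation \cite{McCann}. The covering argument in Theorem~\ref{thm:iff} follows Zaj\'i\v{c}ek's approach to metric projections \cite{Zajicek}. Section~\ref{sec:appli} applies the results to deconvolution.

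\section{Preliminaries on Single-Component Problems}\label{sec:single}

All spaces are real. A function is \emph{proper} if it is not identically $+\infty$.

\subsection{Strongly convex regularization}

Let $\cS$ be a Banach space and $\lambda>0$. A function $j:\cS\to(-\infty,+\infty]$ is \emph{$\lambda$-strongly convex} if, for all $s,s'\in\cS$ and $0<\kappa<1$,
\begin{equation}\label{eq:sc}
j\big((1-\kappa)s+\kappa s'\big)\le(1-\kappa)j(s)+\kappa j(s')-\tfrac\lambda2\kappa(1-\kappa)\|s-s'\|^2 .
\end{equation}
The following fact is classical.

\begin{proposition}[Quadratic growth]\label{prop:sc}
If $j$ is $\lambda$-strongly convex with finite infimum, then there is $\widehat s\in\cS$ such that $j(s)\ge\inf j+\frac\lambda2\|s-\widehat s\|^2$ for all $s$. If $j$ is lower semicontinuous, $\widehat s$ is its unique minimizer.
\end{proposition}

\begin{proof}
By \eqref{eq:sc} with $\kappa=\frac12$, a minimizing sequence $(s^k)$ is Cauchy. Let $\widehat s$ be its limit. Apply \eqref{eq:sc} to $s^k$ and $s$, and bound the left side below by $\inf j$. Then let $k\to\infty$, divide by $\kappa$ and let $\kappa\to0$. The last claim follows from $j(\widehat s)\le\liminf j(s^k)$.
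\end{proof}

\subsection{Quadratic regularization of a nonconvex fidelity}

For a symmetric matrix $A\succ0$, we call $f:\R^L\to[0,\infty)$ \emph{$A$-semiconcave} if $f-\frac12\langle A^{-1}\cdot,\cdot\rangle$ is concave. By convention, every proper $f:\R^L\to[0,\infty]$ is $0$-semiconcave.

Let $A\succ0$. The class of $A$-semiconcave functions is stable under translation, addition of a nonnegative constant, and pointwise infimum. Such a function is continuous, and at each $x$ there is a vector $p$ with
\[
f(x+e)\le f(x)+\langle p,e\rangle+\tfrac12\langle A^{-1}e,e\rangle\qquad(e\in\R^L).
\]
In particular it grows at most quadratically. We use three further properties.
\begin{itemize}
\item[(P1)] If $f(x+e)\ge f(x)+\langle p',e\rangle-o(\|e\|_2)$, then $p'=p$, so $f$ is differentiable at $x$ with gradient $p'$.
\item[(P2)] At a point of differentiability, $\langle A\nabla f(x),\nabla f(x)\rangle\le2f(x)$. To see this, take $e=-Ap$ and use $f\ge0$.
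\item[(P3)] There is a Borel set $\Omega$ of full Lebesgue measure on which $f$ is differentiable and $\nabla f$ is differentiable relative to $\Omega$, with a symmetric derivative $\nabla^2f\preceq A^{-1}$. This is Alexandrov's theorem \cite[Theorem~14.25]{Villani}.
\end{itemize}
The next proposition is a matrix form of the regularizing effect of inf-convolution \cite{LL}. It replaces the closed-form solution that is available for least squares.

\begin{proposition}[Semiconcavity of the value]\label{prop:semi}
Let $f$ be $A$-semiconcave, with $A\succ0$ or $A=0$. Let $\Psi$ be a bounded linear map from a Hilbert space to $\R^L$ such that $A+\Psi\Psi^*\succ0$. Then $u(x):=\inf_z\{f(x-\Psi z)+\frac12\|z\|^2\}$ is finite and $(A+\Psi\Psi^*)$-semiconcave.
\end{proposition}

\begin{proof}
Put $K=(A+\Psi\Psi^*)^{-1}$. The substitution $z=z_0+\Psi^*Kx$ gives
\[
u(x)=\inf_{z_0}\Big\{f(AKx-\Psi z_0)+\tfrac12\|z_0+\Psi^*Kx\|^2\Big\}.
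\]
If $A=0$, the first term does not depend on $x$. We then discard the $z_0$ for which it is infinite, and some $z_0$ remain because $\Psi$ is onto. In both cases, the first term minus $\frac12\langle KAKx,x\rangle$ is concave in $x$, and the second term minus $\frac12\langle K\Psi\Psi^*Kx,x\rangle$ is affine. The two subtracted forms add up to $\frac12\langle Kx,x\rangle$.
\end{proof}

\section{Composite Representer Theorem without Convexity}\label{sec:main}

\subsection{Main theorem}

We consider \eqref{eq:J} on $\cB\times\cS$ with the following ingredients.
\begin{itemize}
\item $\cB$ is any set, $\Phi_1:\cB\to\R^L$ is any map and $\cR_1:\cB\to[0,\infty]$ is proper.
\item $\cD:\R^L\to[0,\infty]$ is proper and lower semicontinuous.
\item $\cS$ is a Banach space, $\Phi_2:\cS\to\R^L$ is bounded and linear, and $\cR_2:\cS\to[0,\infty]$ is proper, lower semicontinuous and $\lambda$-strongly convex.
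\end{itemize}
We call the model \emph{convex} if $\cB$ is a vector space, $\Phi_1$ is linear, and $\cR_1$ and $\cD$ are convex.

We fix a symmetric matrix $G$ with $\|\Phi_2^*p\|^2\le\langle Gp,p\rangle$ for all $p$. When $\cS$ is a Hilbert space, we take the Gram matrix $G=\Phi_2\Phi_2^*$. We write $N:=G/\lambda$.

The optimal value, the reduced fidelity and the reduced solution set are
\begin{gather*}
v(y):=\inf\cJ_y,\qquad \widetilde\cD(x):=\inf_{s\in\cS}\big\{\cD(x-\Phi_2s)+\cR_2(s)\big\},\\
\cV(y):=\argmin_{s_1\in\cB}\ \widetilde\cD\big(y-\Phi_1(s_1)\big)+\cR_1(s_1).
\end{gather*}
By Proposition~\ref{prop:sc}, $\cR_2$ grows at least quadratically. Hence $\cR_2-\langle p,\Phi_2\,\cdot\rangle$ is bounded below for each $p\in\R^L$, and it has a unique minimizer, which we denote by $S(p)$. For $\cR_2=\frac\lambda2\|\cdot\|_\cH^2$, we have $S(p)=\Phi_2^*p/\lambda$.

When $v(y)<\infty$, we define the \emph{decoupling defect} $\Delta(y)\in[0,\infty]$ as the infimum of the $r\ge0$ for which some $\hs\in\cS$ satisfies
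\begin{equation}\label{eq:growth}
\frac\lambda2\|s_2-\hs\|^2\le(1+r)\big(\cJ_y(s_1,s_2)-v(y)\big)\qquad\text{for all }(s_1,s_2)\in\cB\times\cS .
\end{equation}
If $\Delta(y)<\infty$, then $\hs$ is the limit of the smooth components of every minimizing sequence. It is therefore unique and independent of $r$, and \eqref{eq:growth} holds with $r=\Delta(y)$. No minimizer is assumed to exist.

For nonconvex models, we assume one of two conditions. Each defines a matrix $M\succ0$.
\begin{itemize}
\item[(A)] \emph{General smooth penalty.} $\cD$ is $\gamma I$-semiconcave for some $\gamma>0$. We set $M:=\gamma I$.
\item[(B)] \emph{Hilbert penalty.} $\cS=\cH$ is a Hilbert space, $\cR_2=\frac\lambda2\|\cdot\|_\cH^2$, $\cD$ is $\gamma I$-semiconcave for some $\gamma\ge0$, and $M:=\gamma I+N$ is invertible.
\end{itemize}
Condition (A) covers every fidelity with a Lipschitz gradient, and it allows convex constraints on $s_2$. Condition (B) with $\gamma=0$ puts no further restriction on $\cD$ and asks only that the measurement functionals of $\Phi_2$ be independent. With $\gamma=1$, it gives the matrix $M$ of \eqref{eq:JF}.

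Finally, for $\Sigma\succ0$, a random vector is \emph{$\Sigma$-diffuse} if it has a positive density $\rho$ such that $\log\rho+\frac12\langle\Sigma^{-1}\cdot,\cdot\rangle$ is convex. By H\"older's inequality, this holds for $Z+n$ whenever $n\sim\mathcal N(0,\Sigma)$ is independent of $Z$. Gaussian and Poisson--Gaussian observations of any signal are thus included.

\begin{theorem}[Decoupling without convexity]\label{thm:main}
In the setting above, the following statements hold.
\begin{enumerate}
\item If $v(y)$ and $\Delta(y)$ are finite, then
\begin{equation}\label{eq:product}
\cW(y)=\cV(y)\times\{\hs\}.
\end{equation}
\item If the model is convex, then $\Delta(y)=0$ whenever $v(y)<\infty$.
\item Assume {\rm(A)} or {\rm(B)}. Then $v$ is finite. For almost every $y$, and for every $y$ if the model is convex, $\Delta(y)$ is finite, $v$ is differentiable at $y$, and every solution has the smooth component $S(\nabla v(y))$. If $\cD$ is also differentiable and strictly convex, then $\Phi_1$ is constant on $\cV(y)$ for these $y$.
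\item Assume {\rm(A)} or {\rm(B)}. Let $Y$ be $\Sigma$-diffuse with $\E\,v(Y)\le\cE<\infty$, and put
\[
\deff:=\tr(M^{-1}N),\qquad m:=\sqrt{2\cE\,\tr(\Sigma^{-1}NM^{-1}N)} .
\]
Then, for every $r>0$,
\begin{equation}\label{eq:tail}
\PP\big(\Delta(Y)\le r\big)\ \ge\ \frac{\exp\!\big(-\frac mr-\frac{m^2}{2r^2}\big)}{\det\big(I+\frac1rM^{-1}N\big)}\ \ge\ 1-\frac{\deff+m}{r}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $y$ is fixed in the first two statements, they apply to any nonnegative, lower semicontinuous, convex fidelity $F(y,\cdot)$ through $\cD(x)=F(y,y-x)$. This includes the Kullback--Leibler divergence used for Poisson noise.

The sparse model enters \eqref{eq:tail} only through $\cE$, which can be obtained by evaluating $\cJ_Y$ at the ground truth. Under (B), $\deff=\tr\big(G(G+\gamma\lambda I)^{-1}\big)$ is the effective dimension of ridge regression. It is at most $L$, and it can stay bounded as $L$ grows.

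\begin{corollary}[Least-squares fidelity]\label{cor:ls}
Let $\cD=\frac12\|\cdot\|_2^2$ and $\cR_2=\frac\lambda2\|\cdot\|_\cH^2$. For arbitrary $\cB$, $\Phi_1$ and $\cR_1$, and for almost every $y$, the map $\Phi_1$ is constant on $\cV(y)$ and \eqref{eq:JF} holds. For convex models this is true for every $y$.
\end{corollary}

\begin{proof}
Condition (B) holds with $\gamma=1$. The infimum defining $\widetilde\cD(x)$ is a ridge regression. It equals $\frac12\langle M^{-1}x,x\rangle$ and is attained only at $\Phi_2^*M^{-1}x/\lambda$. Now apply statements 1 and 3 of Theorem~\ref{thm:main}.
\end{proof}

Because the right side of \eqref{eq:tail} involves only traces, the number of measurements may be infinite. The next result is proved in Appendix~\ref{app:inf}.

\begin{corollary}[Infinitely many measurements]\label{cor:inf}
Replace $\R^L$ by a separable Hilbert space $\cY$. Let $\cR_2=\frac\lambda2\|\cdot\|_\cH^2$ with $\cH$ separable, and let $\cD:\cY\to[0,\infty)$ be such that $\cD-\frac1{2\gamma}\|\cdot\|_\cY^2$ is concave for some $\gamma>0$. Let $Y$ be Gaussian in $\cY$ with injective covariance $\Sigma$ and $\E\,v(Y)\le\cE<\infty$. If $\Phi_2=\Sigma^{1/2}C$ for a Hilbert--Schmidt operator $C$, then for all $r>0$
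\[
\PP\big(\Delta(Y)>r\big)\le\frac1r\left(\frac{\|\Phi_2\|_{\mathrm{HS}}^2}{\gamma\lambda}+\|C\|_{\mathrm{HS}}\sqrt{\frac{2\cE}\lambda}\right).
\]
In particular, \eqref{eq:product} holds almost surely.
\end{corollary}

\subsection{Optimality of the bound}

Both $\deff$ and $m$ are needed in \eqref{eq:tail}, whatever the smooth measurement operator is. The proof of the next theorem is in Appendix~\ref{app:sharp}.

\begin{theorem}[Matching lower bound]\label{thm:sharp}
Let $\cD=\frac12\|\cdot\|_2^2$, $\cR_2=\frac\lambda2\|\cdot\|_\cH^2$, $M=I+N$, $\cB=\R^L$ and $\Phi_1=\mathrm{Id}$. For every $\Phi_2\ne0$ and all $\lambda,\sigma,\cE>0$, there is a closed set whose indicator function $\cR_1$ has the following property. We have $v\le\cE$ everywhere and, for $Y\sim\mathcal N(0,\sigma^2I)$ and every $r>0$,
\[
\PP\big(\Delta(Y)\le r\big)\le\frac1{\det\big(I+\frac1rM^{-1}N\big)},\qquad
\PP\big(\Delta(Y)>r\big)\ge\frac16\min\Big\{1,\frac{\deff+m}r\Big\}.
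\]
\end{theorem}

Over all sparse models with $\E\,v(Y)\le\cE$, the worst failure probability is therefore $\min\{1,(\deff+m)/r\}$ up to a factor $6$. Letting $\cE\to0$ shows that the determinant in \eqref{eq:tail} is exact.

\subsection{Admissible penalties for the smooth component}

If no rate is required, strong convexity and conditions (A) and (B) can be replaced by a condition that is also necessary. We say that $y$ is \emph{coupled} if two minimizers of $\cJ_y$ have different second components. Otherwise, $\cW(y)$ is the product of a subset of $\cB$ with a singleton.

\begin{theorem}[Characterization of decoupling]\label{thm:iff}
Let $\cS$ be a vector space, let $\Phi_2:\cS\to\R^L$ be linear and onto, and let $\cR_2:\cS\to[0,\infty)$ be convex. The following are equivalent.
\begin{itemize}
\item[(i)] For each $p\in\R^L$, the function $\cR_2-\langle p,\Phi_2\,\cdot\rangle$ has at most one minimizer.
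\item[(ii)] For all $(\cB,\Phi_1,\cR_1,\cD)$, the coupled data are covered by countably many Lipschitz hypersurfaces (points, if $L=1$).
\item[(iii)] In every convex model, no $y$ is coupled.
\item[(iv)] For $\cD=\frac12\|\cdot\|_2^2$, $\cB=\R^L$, $\Phi_1=\mathrm{Id}$ and every convex $\cR_1:\R^L\to[0,\infty)$, the coupled data form a Lebesgue-null set.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:iff}. Condition (i) holds for every strictly convex penalty, for example the $q$-th power of an $L^q$ or $W^{k,q}$ norm with $1<q<\infty$.

\section{Application to Robust Spike Deconvolution}\label{sec:appli}

We take the microscopy model of \cite[Section~4]{JF}. The foreground is a Radon measure on $\R^d$, and the background lies in the reproducing kernel Hilbert space $\cH$ of a Gaussian kernel $g_0$. Both are convolved with a Gaussian point-spread function $g$ and sampled at $x_1,\dots,x_L$. The Gram matrix has entries $(g*g_0*g)(x_k-x_\ell)$, so $\tr G=k_0L$ with $k_0=(g*g_0*g)(0)$. We keep the scaling $\lambda=\alpha L$ proposed there, and we change all three terms of the objective.
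\begin{itemize}
\item $\cR_1(s_1)$ is $\lambda_1>0$ times the cardinality of the support of $s_1$.
\item $\cR_2(s_2)$ equals $\frac\lambda2\|s_2\|_\cH^2$ if $s_2\ge0$ pointwise, and $+\infty$ otherwise.
\item $\cD(x)=\sum_\ell\psi(x_\ell)$, where $0\le\psi(t)\le t^2/2$ and $\psi(t)-t^2/2$ is concave. Examples are the Huber loss, the Cauchy loss $\frac12\log(1+t^2)$ and the truncated square $\frac12\min\{t^2,1\}$.
\end{itemize}

\begin{proposition}\label{prop:appli}
Let $Y=\Phi_1(s_1^\dagger)+\Phi_2s_2^\dagger+n$, where $s_1^\dagger$ has $K_0$ atoms, $s_2^\dagger\in\cH$ is nonnegative and $n\sim\mathcal N(0,\sigma^2I)$. Let $\beta>0$ be given by $\beta^2=1+(2\lambda_1K_0/L+\alpha\|s_2^\dagger\|_\cH^2)/\sigma^2$, and let $0<\eta<1$. Then \eqref{eq:product} holds almost surely. With probability at least $1-\eta$, all pairs $(s_1,s_2)$ satisfy
\[
\|s_2-\hs\|_\cH^2\le\frac2{\alpha L}\Big(1+\frac{k_0(1+\beta\sqrt L)}{\alpha\eta}\Big)\big(\cJ_Y(s_1,s_2)-v(Y)\big).
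\]
\end{proposition}

\begin{proof}
The nonnegative functions form a closed convex cone of $\cH$, and (A) holds with $M=I$. Hence $\deff=\tr N=k_0/\alpha$. Evaluating $\cJ_Y$ at the ground truth shows that $\cE=L\sigma^2\beta^2/2$ is admissible. Since $\tr(N^2)\le(\tr N)^2$, we get $m\le\beta\sqrt L\,k_0/\alpha$. Apply Theorem~\ref{thm:main} with $r=(\deff+m)/\eta$.
\end{proof}

The spike-counting problem need not have a minimizer, since two spikes of opposite signs can merge while their amplitudes diverge. Even then, the background is well defined almost surely, and every $\varepsilon$-minimizer approximates it to order $\sqrt\varepsilon$.

\section{Conclusion}

The decoupling of a composite problem is a consequence of the convexity of its smooth penalty. The fidelity and the sparse model may be nonconvex, at the cost of a null set of data and of a random factor in the error bound. For least squares, we have determined the worst-case tail of this factor up to an absolute constant.

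Two limitations remain. The results concern global minimizers, and the reduced problem can be hard to solve when it is nonconvex. The almost-everywhere statements also require a fidelity that depends on the residual only, so they do not cover a Poisson likelihood combined with a nonconvex penalty.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound the probability that a semiconcave function is touched from below by a prescribed, possibly degenerate, paraboloid. We use the following change of variables formula \cite[Theorem~263D]{Fremlin}. If $\Omega\subset\R^L$ is measurable and $T:\Omega\to\R^L$ is injective and differentiable relative to $\Omega$ at each point, then $T(\Omega)$ is measurable and $\int_{T(\Omega)}\rho=\int_\Omega(\rho\circ T)\,|\det T'|$ for every integrable $\rho$.

\begin{lemma}\label{lem:touch}
Let $M\succ0$ and $P\succeq0$ be symmetric, let $v$ be $M$-semiconcave, and let $Y$ be $\Sigma$-diffuse with $\E\,v(Y)\le\cE<\infty$. There is a measurable set $\Gamma$ such that, at each $y\in\Gamma$, the function $v$ is differentiable and
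\begin{equation}\label{eq:touch}
v(y+P^{1/2}e)\ge v(y)+\langle\nabla v(y),P^{1/2}e\rangle-\tfrac12\|e\|_2^2\qquad(e\in\R^L),
\end{equation}
and such that
\[
\PP(Y\in\Gamma)\ge\frac{\exp(-\tau-\tau^2/2)}{\det(I+M^{-1}P)},\qquad \tau:=\sqrt{2\cE\tr(\Sigma^{-1}PM^{-1}P)}.
\]
\end{lemma}

\begin{proof}
Define $u(x)=\min_z\{v(x-P^{1/2}z)+\frac12\|z\|_2^2\}$. The minimum exists because $v$ is continuous and nonnegative. We have $0\le u\le v$, and $u$ is $(M+P)$-semiconcave by Proposition~\ref{prop:semi}. Let $\Omega$ be the set given by (P3) for $u$, and put
\[
T(x)=x-P\nabla u(x)\quad(x\in\Omega),\qquad\Gamma=T(\Omega).
\]

\emph{Contact points.} Fix $x\in\Omega$ and a minimizer $z$. Write $p=\nabla u(x)$ and $y=x-P^{1/2}z$. For all $e$,
\[
u(x+P^{1/2}e)\le v(y)+\tfrac12\|z+e\|_2^2,\qquad u(x+e)\le v(y+e)+\tfrac12\|z\|_2^2,
\]
with equality at $e=0$. The first inequality gives $z=P^{1/2}p$, so $y=T(x)$. The second one and (P1) show that $v$ is differentiable at $y$ with gradient $p$. Thus $x=y+P\nabla v(y)$, and $T$ is injective. Comparing $z$ with $z-e$ in the definition of $u(x)$ gives
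\[
v(y+P^{1/2}e)+\tfrac12\|z-e\|_2^2\ge v(y)+\tfrac12\|z\|_2^2,
\]
which is \eqref{eq:touch}.

\emph{Jacobian.} Let $K=(M+P)^{-1}$. The symmetric matrix $I-P^{1/2}KP^{1/2}$ has the same eigenvalues as $I-PK=MK$, so it is positive definite. Since $\nabla^2u\preceq K$ on $\Omega$,
\[
\det T'=\det\big(I-P^{1/2}\,\nabla^2u\,P^{1/2}\big)\ge\det(MK)=\frac1{\det(I+M^{-1}P)} .
\]

\emph{Change of density.} Let $\rho$ be the density of $Y$ and $\ell=\log\rho$. For almost every $x$, the function $\ell$ is differentiable at $x$ and
\begin{equation}\label{eq:density}
\rho(x+e)\ge\rho(x)\exp\big(\langle\nabla\ell(x),e\rangle-\tfrac12\langle\Sigma^{-1}e,e\rangle\big)\qquad\text{for all }e .
\end{equation}
Integrate in $x$ with $\pm te$ in place of $e$ and take the average. This gives
\[
1+\tfrac{t^2}2\,\E\langle\nabla\ell(Y),e\rangle^2\le\E\cosh\big(t\langle\nabla\ell(Y),e\rangle\big)\le\exp\big(\tfrac{t^2}2\langle\Sigma^{-1}e,e\rangle\big).
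\]
Letting $t\to0$, we get $\E[\nabla\ell(Y)\nabla\ell(Y)^{\mathsf T}]\preceq\Sigma^{-1}$.

Write $Y-T(Y)=Q\zeta$ with $Q=PM^{-1/2}$ and $\zeta=M^{1/2}\nabla u(Y)$. By (P2), $\|\zeta\|_2^2\le2u(Y)\le2v(Y)$, so $\E\|\zeta\|_2^2\le2\cE$. Moreover, $\tau^2=2\cE\tr(Q^{\mathsf T}\Sigma^{-1}Q)$. It follows that
\begin{align*}
\E|\langle\nabla\ell(Y),Q\zeta\rangle|&\le\big(\E\|Q^{\mathsf T}\nabla\ell(Y)\|_2^2\big)^{1/2}\big(\E\|\zeta\|_2^2\big)^{1/2}\le\tau,\\
\E\langle\Sigma^{-1}Q\zeta,Q\zeta\rangle&\le\tr(Q^{\mathsf T}\Sigma^{-1}Q)\,\E\|\zeta\|_2^2\le\tau^2 .
\end{align*}
By \eqref{eq:density} with $e=T(x)-x$ and Jensen's inequality,
\[
\int_\Omega\rho\circ T\ge\E\exp\big(-\langle\nabla\ell(Y),Q\zeta\rangle-\tfrac12\langle\Sigma^{-1}Q\zeta,Q\zeta\rangle\big)\ge\exp(-\tau-\tau^2/2).
\]
The change of variables formula and the Jacobian bound finish the proof.
\end{proof}

We now prove the theorem. Put $f(x)=\inf_{s_1}\{\cD(x-\Phi_1(s_1))+\cR_1(s_1)\}$, which is proper and nonnegative.

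\paragraph{Statement 1.}
The objective that defines $\cV(y)$ equals $\inf_{s_2}\cJ_y(s_1,s_2)$, and its infimum is $v(y)$. If $(s_1,s_2)\in\cW(y)$, then $s_1\in\cV(y)$, and $s_2=\hs$ by \eqref{eq:growth}. Conversely, let $s_1\in\cV(y)$ and choose $s^k$ with $\cJ_y(s_1,s^k)\to v(y)$. By \eqref{eq:growth}, $s^k\to\hs$. Since $\cD$ and $\cR_2$ are lower semicontinuous, $\cJ_y(s_1,\hs)\le v(y)$.

\paragraph{Statement 2.}
In a convex model $f$ is convex. Hence $s\mapsto\inf_{s_1}\cJ_y(s_1,s)=f(y-\Phi_2s)+\cR_2(s)$ is $\lambda$-strongly convex. Proposition~\ref{prop:sc} gives \eqref{eq:growth} with $r=0$.

\paragraph{Regularity of $v$ and $\Delta$.}
From now on we assume (A) or (B). Then $v$ is finite and $M$-semiconcave. Under (A), this is because $v$ is an infimum of translates of $\cD$ plus nonnegative constants. Under (B), $f$ is $\gamma I$-semiconcave and we apply Proposition~\ref{prop:semi} with $\Psi=\Phi_2/\sqrt\lambda$.

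The sets $\{\Delta\le r\}$ are closed, so $\Delta$ is measurable. To see this, let $y_k\to y$ with $\Delta(y_k)\le r$, and let $\widehat s^{\,k}$ be the corresponding centers in \eqref{eq:growth}. If $\gamma>0$, then $\cD$ is continuous and we put $b_k=0$. If $\gamma=0$, we put $b_k=\Phi_2^*G^{-1}(y_k-y)$. In both cases $b_k\to0$ and $\cJ_{y_k}(s_1,s_2+b_k)\to\cJ_y(s_1,s_2)$. As $v$ is continuous,
\[
\limsup_{k\to\infty}\tfrac\lambda2\|s_2-\widehat s^{\,k}\|^2\le(1+r)\big(\cJ_y(s_1,s_2)-v(y)\big)\qquad\text{for all }(s_1,s_2).
\]
The right side can be made arbitrarily small, so $(\widehat s^{\,k})$ is Cauchy. Its limit satisfies \eqref{eq:growth} at $y$.

\paragraph{Statement 4.}
Apply Lemma~\ref{lem:touch} with $P=N/r=G/(r\lambda)$, so that $\tau=m/r$. The first inequality of \eqref{eq:tail} follows once we show that $\Delta\le r$ on $\Gamma$. Fix $y\in\Gamma$ and let $p=\nabla v(y)$.

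For $a\in\cS$ and $q\in\R^L$, we have $|\langle q,\Phi_2a\rangle|\le\|G^{1/2}q\|_2\|a\|$. So $G^{1/2}q\mapsto\langle q,\Phi_2a\rangle$ is a well-defined linear form of norm at most $\|a\|$. Hence $\Phi_2a=G^{1/2}z$ for some $z$ with $\|z\|_2\le\|a\|$. Taking $e=\sqrt{r\lambda}\,z$ in \eqref{eq:touch}, we obtain
\begin{equation}\label{eq:lower}
v(y+\Phi_2a)\ge v(y)+\langle p,\Phi_2a\rangle-\tfrac{r\lambda}2\|a\|^2 .
\end{equation}
Now let $\cJ_y(s_1,s_2)<\infty$. Adding $a$ to $s_2$ and $\Phi_2a$ to $y$ leaves the residual unchanged, so
\begin{equation}\label{eq:upper}
v(y+\Phi_2a)\le\cJ_y(s_1,s_2)+\cR_2(s_2+a)-\cR_2(s_2).
\end{equation}
Put $j=\cR_2-\langle p,\Phi_2\,\cdot\rangle$, $\hs=S(p)$, $\kappa=1/(1+r)$ and $a=\kappa(\hs-s_2)$. Combining \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:sc} gives
\begin{align*}
\cJ_y(s_1,s_2)-v(y)&\ge j(s_2)-j\big((1-\kappa)s_2+\kappa\hs\big)-\tfrac{r\lambda}2\kappa^2\|s_2-\hs\|^2\\
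&\ge\kappa\big(j(s_2)-j(\hs)\big)+\tfrac\lambda2\kappa\,(1-\kappa-r\kappa)\|s_2-\hs\|^2 .
\end{align*}
The last term vanishes, and $j(s_2)-j(\hs)\ge\frac\lambda2\|s_2-\hs\|^2$ by Proposition~\ref{prop:sc}. This is \eqref{eq:growth}.

For the second inequality of \eqref{eq:tail}, note that $M^{-1}N$ has nonnegative eigenvalues. Thus $\det(I+\frac1rM^{-1}N)^{-1}\ge e^{-\deff/r}\ge1-\deff/r$. Also $e^{-\tau-\tau^2/2}\ge1-\tau$ for $\tau\ge0$. Finally, $ab\ge a+b-1$ for $a,b\in[0,1]$.

\paragraph{Statement 3.}
Let $Y$ be a standard Gaussian vector. Then $\E\,v(Y)<\infty$, because $v$ grows at most quadratically. Letting $r\to\infty$ in \eqref{eq:tail} shows that $\Delta$ is finite almost everywhere. By (P3), $v$ is differentiable almost everywhere. In a convex model, $\Delta=0$ and $v$ is convex, so $v$ is differentiable everywhere by (P1).

Let $p=\nabla v(y)$ and $(s_1,s_2)\in\cW(y)$. For $s\in\cS$ and $0<t<1$, inequality \eqref{eq:upper} and the convexity of $\cR_2$ give
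\[
v\big(y+t\Phi_2(s-s_2)\big)-v(y)\le t\big(\cR_2(s)-\cR_2(s_2)\big).
\]
Dividing by $t$ and letting $t\to0$, we find $\langle p,\Phi_2(s-s_2)\rangle\le\cR_2(s)-\cR_2(s_2)$. This means that $s_2=S(p)$.

The residual $q=y-\Phi_1(s_1)-\Phi_2s_2$ satisfies $v(y+e)-v(y)\le\cD(q+e)-\cD(q)$ for all $e$. If $\cD$ is differentiable, this forces $\nabla\cD(q)=p$. If $\cD$ is also strictly convex, then $\nabla\cD$ is injective. So $q$, and hence $\Phi_1(s_1)$, is determined by $y$. \qed

\section{Proof of Corollary~\ref{cor:inf}}\label{app:inf}

Let $(\varepsilon_i)$ be an orthonormal basis of $\cH$, and let $\Pi_k$ be the orthogonal projection onto the span $\cH_k$ of its first $k$ vectors. We may regard $(s_1,s_2-\Pi_ks_2)$ as the first component and $\Pi_ks_2$ as the second. Let $\Delta_k$ be the defect for this splitting.

Projecting the centers shows that $\Delta_k\le\Delta_{k+1}\le\Delta$. Suppose that $\Delta_k(y)\le r$ for all $k$. The centers then satisfy $\Pi_k\widehat s^{\,k+1}=\widehat s^{\,k}$ by uniqueness, and they are bounded by \eqref{eq:growth}. They therefore converge, and \eqref{eq:growth} passes to the limit. Hence $\Delta_k\uparrow\Delta$, and it suffices to prove the bound for each $\Delta_k$.

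Up to the term $\frac1{2\gamma}\|\cdot\|_\cY^2$, the functions $\cD$ and $v$ are finite, concave and locally bounded below. They are thus continuous, and $\Delta_k$ is Borel by the argument of Appendix~\ref{app:main}.

Fix $k$ and put $\cY_k=\Phi_2\cH_k$. If $\cY_k=\{0\}$, then $\Delta_k=0$. Otherwise, choose an orthonormal basis $(f_j)$ of $\cY$ whose first $l$ vectors span $C\cH_k$. We can realize $Y$ as $\E Y+\sum_j\xi_j\Sigma^{1/2}f_j$ with independent standard normal variables $\xi_j$. So $Y=Y'+X$, where $X=\sum_{j\le l}\xi_j\Sigma^{1/2}f_j$ is independent of $Y'$. The vector $X$ is a nondegenerate Gaussian vector in $\cY_k$, and its covariance $\Sigma_k$ satisfies $\langle\Sigma_k^{-1}\Phi_2s,\Phi_2s\rangle=\|Cs\|^2$ for $s\in\cH_k$.

Condition on $Y'$ and define, for $x\in\cY_k$,
\[
\cD_k(x)=\inf_{s_1\in\cB,\ s\perp\cH_k}\Big\{\cD\big(Y'+x-\Phi_1(s_1)-\Phi_2s\big)+\cR_1(s_1)+\tfrac\lambda2\|s\|_\cH^2\Big\}.
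\]
This function is $\gamma I$-semiconcave. Consider the problem with data space $\cY_k$, fidelity $\cD_k$, a trivial first component and smooth space $\cH_k$. At the data $X$, it has value $v(Y)$ and defect $\Delta_k(Y)$. It satisfies (B), with matrices $N_k$ and $M_k=\gamma I+N_k$ for which
\begin{gather*}
\tr(M_k^{-1}N_k)\le\frac{\|\Phi_2\|_{\mathrm{HS}}^2}{\gamma\lambda},\\
\tr(\Sigma_k^{-1}N_kM_k^{-1}N_k)\le\tr(\Sigma_k^{-1}N_k)=\frac1\lambda\sum_{i\le k}\|C\varepsilon_i\|^2\le\frac{\|C\|_{\mathrm{HS}}^2}\lambda .
\end{gather*}
Apply \eqref{eq:tail} with the energy $\E[v(Y)\mid Y']$. Then average over $Y'$, using the concavity of the square root. This proves the bound. The last claim follows because the proof of statement 1 does not use the dimension of the data space. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Choose orthonormal coordinates in which $N=\operatorname{diag}(g_i)$, and put
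\[
h_i=\frac{g_i}{1+g_i},\qquad a_i=g_i\sqrt{\frac{2\cE}{\sum_jg_jh_j}} .
\]
Then $\deff=\sum_ih_i$, $m=\sum_ia_ih_i/\sigma$ and $\sum_ia_i^2/(2(1+g_i))=\cE$. Let $\Lambda_i=a_i(2\mathbb Z+1)$ if $g_i>0$, and $\Lambda_i=\R$ otherwise. Let $\cR_1$ be $0$ on $\Lambda=\prod_i\Lambda_i$ and $+\infty$ elsewhere.

For $w\in\Lambda$, the optimal smooth component is $s_w=\Phi_2^*M^{-1}(y-w)/\lambda$, and
\[
\cJ_y(w,s_w)=\sum_i\frac{(y_i-w_i)^2}{2(1+g_i)} .
\]
A solution is obtained by taking each $w_i$ nearest to $y_i$ in $\Lambda_i$. In particular, $v\le\cE$. Fix such a $w$. In what follows, $i$ ranges over the indices with $g_i>0$.

Suppose that $\Delta(y)\le r$, so that $\hs=s_w$. Let $\delta_i=\dist(y_i,2a_i\mathbb Z)$, so that $|y_i-w_i|=a_i-\delta_i$. Move $w_i$ by $\pm2a_i$ to obtain $w'\in\Lambda$ with $|y_i-w'_i|=a_i+\delta_i$. The element $b=s_{w'}-s_w$ satisfies
\[
B:=\tfrac\lambda2\|b\|_\cH^2=\frac{2a_i^2h_i}{1+g_i},\qquad\tfrac12\|\Phi_2b\|_2^2=g_iB .
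\]
Testing \eqref{eq:growth} with the pair $(w',s_{w'}+tb)$ gives
\[
\frac{(1+t)^2}{1+r}\,B\le\frac{2a_i\delta_i}{1+g_i}+t^2(1+g_i)B\qquad(t\in\R).
\]
The maximum over $t$ of $(1+t)^2/(1+r)-t^2(1+g_i)$ is $1/(r+h_i)$. Hence $\delta_i\ge a_i\eta_i$, where $\eta_i=h_i/(r+h_i)$. The coordinates of $Y$ are independent, so
\begin{equation}\label{eq:prod}
\PP\big(\Delta(Y)\le r\big)\le\prod_i(1-\pi_i),\qquad\pi_i:=\PP\big(\dist(Y_i,2a_i\mathbb Z)<a_i\eta_i\big).
\end{equation}

The density of $\dist(Y_i,2a_i\mathbb Z)$ at $\delta\in[0,a_i]$ is a periodized Gaussian. By Poisson summation and Jacobi's triple product, it is proportional to $\prod_{k\ge1}\big(1+2\theta^{2k-1}\cos(\pi\delta/a_i)+\theta^{4k-2}\big)$ for some $\theta\in(0,1)$. It is therefore nonincreasing, and $\pi_i\ge\eta_i$. Since $1-\eta_i=(1+h_i/r)^{-1}$, inequality \eqref{eq:prod} proves the first claim.

If $h_i\ge r$ for some $i$, then $\pi_i\ge\frac12$ and the second claim holds. Otherwise, $\pi_i\ge\eta_i\ge h_i/(2r)$ for all $i$. For a standard normal variable $\xi$, concavity gives $\PP(|\xi|<x)\ge\frac23\min\{1,x\}$ for $x\ge0$. So we also have
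\[
\pi_i\ge\PP(|Y_i|<a_i\eta_i)\ge\frac13\min\Big\{1,\frac{a_ih_i}{\sigma r}\Big\}.
\]
Average the two lower bounds on $\pi_i$ with weights $\frac25$ and $\frac35$, and sum over $i$. This yields $\sum_i\pi_i\ge x:=\frac15\min\{1,(\deff+m)/r\}$. By \eqref{eq:prod},
\[
\PP\big(\Delta(Y)>r\big)\ge1-e^{-x}\ge\frac x{1+x}\ge\frac{5x}6,
\]
which is the second claim. \qed

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

Since $\Phi_2$ is onto, $v$ is finite, and $c(x)=\inf\{\cR_2(s):\Phi_2s=x\}$ is a finite convex function on $\R^L$. Let $(s_1,s)\in\cW(y)$ and $x=\Phi_2s$. Then $\cR_2(s)=c(x)$. Changing only the smooth component, with the residual kept fixed, gives
\begin{equation}\label{eq:vc}
v(y+e)-v(y)\le c(x+e)-c(x)\qquad(e\in\R^L).
\end{equation}
Moreover, $s$ minimizes $\cR_2-\langle p,\Phi_2\,\cdot\rangle$ for every $p\in\partial c(x)$. Under (i), a coupled $y$ therefore yields two points $x,x'$ that both satisfy \eqref{eq:vc} and have $\partial c(x)\cap\partial c(x')=\emptyset$.

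\paragraph{(i) implies (iii).}
In a convex model, $v$ is convex and finite, so $\partial v(y)$ is nonempty. By \eqref{eq:vc}, it would be contained in $\partial c(x)\cap\partial c(x')$. Hence no $y$ is coupled.

\paragraph{(i) implies (ii).}
Let $y$ be coupled. The nonempty compact convex sets $\partial c(x)$ and $\partial c(x')$ can be strictly separated. So there are $e\in\mathbb Q^L\setminus\{0\}$ and rational numbers $\alpha<\beta$ such that the directional derivatives satisfy $c'(x;e)<\alpha$ and $c'(x';-e)<-\beta$. The function $c$ is continuous and its difference quotients are monotone. By \eqref{eq:vc}, there is thus an integer $k\ge1$ such that
\begin{equation}\label{eq:cone}
v(y+te')-v(y)\le\alpha t,\qquad v(y-te')-v(y)\le-\beta t
\end{equation}
whenever $0<t\le1/k$ and $\|e'-e\|_2\le1/k$.

Let $Z$ be the set of all $y$ with this property, for fixed $(e,\alpha,\beta,k)$. Countably many such sets cover the coupled data. For $t$ and $e'$ as above, $y$ and $y+te'$ cannot both lie in $Z$. Otherwise, the first inequality of \eqref{eq:cone} at $y$ and the second at $y+te'$ would add up to $0\le(\alpha-\beta)t$.

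Split $Z$ into countably many pieces of diameter at most $\|e\|_2/k$. Write the difference of two points of one piece as $te+z$ with $z\perp e$, ordering the points so that $0\le t\le1/k$. If $t>k\|z\|_2$, then $e'=e+z/t$ contradicts the previous paragraph. So $t\le k\|z\|_2$, and the piece is the graph of a Lipschitz function on a subset of $e^\perp$. This function has a Lipschitz extension to $e^\perp$, which proves (ii).

\paragraph{The remaining implications.}
Each of (ii) and (iii) clearly implies (iv). Suppose that (i) fails, so that $\cR_2-\langle p,\Phi_2\,\cdot\rangle$ attains its minimum $\mu$ at two points $s\ne s'$. Take $\cR_1(w)=\max\{\langle p,w\rangle,0\}$. Since $\frac12\|q\|_2^2\ge\langle p,q\rangle-\frac12\|p\|_2^2$ for all $q$, we have
\[
\cJ_y\ge\langle p,y\rangle-\tfrac12\|p\|_2^2+\mu\qquad\text{on }\R^L\times\cS .
\]
Equality holds at $(y-p-\Phi_2s,\,s)$ as soon as $\langle p,y-p-\Phi_2s\rangle\ge0$, and likewise for $s'$. The coupled data therefore contain a half-space, and (iv) fails. \qed

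\end{document}
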